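# A note on log-concave kernels and the consistency of the critical bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the least amount of smoothing that leaves a kernel density estimator with at most $k$ modes. We ask which kernels make the resulting estimator consistent for every $k$ and every bounded, compactly supported $k$-modal density. Consider the symmetric kernels with convex tails that are twice continuously differentiable inside their support, apart from a possible corner at the origin. Among them, the answer is exactly those which are log-concave and nowhere zero. Thus the Gaussian, logistic and Laplace kernels work, while Student kernels and compactly supported kernels fail. For sufficiently smooth kernels of the first kind, the critical bandwidth, multiplied by an explicit factor, converges to the length of the longest interval on which the density is a positive constant. We deduce that the best $L_1$ rate that a nonnegative kernel can guarantee for all these densities is $1/\log n$. The logistic kernel attains this rate and the Gaussian kernel does not.

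## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$. Throughout, a kernel $K$ is a probability density on $\mathbb R$. The estimator of Rosenblatt (1956) and Parzen (1962) with bandwidth $h>0$ is

$$\hat f_h(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).$$

We define the number of modes $N(g)$ of a function $g$ as the supremum of the integers $m$ for which there are points $x_1<y_1<z_1\le x_2<\dots\le x_m<y_m<z_m$ with $g(y_i)>\max(g(x_i),g(z_i))$ for all $i$. A flat top is thus counted once. When $f$ is known to have at most $k$ modes, one may choose for $h$ the critical bandwidth of Silverman (1981),

$$h_{crit,k}=\inf\{h>0:\ N(\hat f_h)\le k\}.\tag{1}$$

We write $\hat f_{crit,k}$ for the corresponding estimator, and set it to $0$ if $h_{crit,k}\in\{0,\infty\}$.

Most of the theory concerns the Gaussian kernel. Building on Silverman (1983), Mammen et al. (1992) found the order $n^{-1/5}$ for smooth, compactly supported densities with nondegenerate stationary points and steep edges. Futschik and Isogai (2006) studied the pointwise consistency of $\hat f_{crit,k}$. Hall et al. (2004) obtained the same order for a variant of (1) with kernels such as the biweight, under similar conditions on a unimodal $f$. These rate results exclude flat pieces of $f$, which are known to disturb critical bandwidth tests (Kostyshak, 2025).

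In contrast, Coudret et al. (2012) proved that $h_{crit,k}$ is nondecreasing in $n$ for the uniform kernel, so that it cannot tend to $0$. Their motivation was to learn which kernels share the consistency properties of the Gaussian one.

We answer this question for bounded, compactly supported $k$-modal densities, with no smoothness or nondegeneracy assumption on $f$. Section 2 gives two obstructions, valid for arbitrary kernels: a bounded support, and a failure of log-concavity. Section 3 shows that there is no other obstruction in a class containing the usual kernels, and then determines the best possible rate.

## 2. Properties for an arbitrary kernel

Let $\mathcal F_k$ be the class of bounded, compactly supported densities that are $k$-modal in the following sense. There are points $-\infty=t_0<t_1<\dots<t_{2k}=\infty$ such that $f$ is nondecreasing on each $(t_{2i},t_{2i+1})$ and nonincreasing on each $(t_{2i+1},t_{2i+2})$. Then $\mathcal F_k\subset\mathcal F_{k+1}$, and $\mathcal F_k$ contains all histograms and all continuous, compactly supported densities with at most $k$ modes. A jump alone does not count as a monotone piece, so a sawtooth is excluded. Some restriction on the tails is needed, since otherwise the extreme observations govern (1); see Hall and York (2001).

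We put $K_h=K(\cdot/h)/h$ and $f_h=K_h*f$. A statement holds *with high probability* (w.h.p.) if it holds on events whose probabilities tend to $1$ as $n\to\infty$.

In general $N(\hat f_h)$ is not monotone in $h$. A lower bound on $h_{crit,k}$ must therefore exclude all smaller bandwidths simultaneously. We begin with the smallest ones.

**Proposition 1.** *For every kernel, every bounded density $f$ and every $k$, we have $h_{crit,k}\ge n^{-5/8}$ w.h.p.*

See Appendix A.1 for the proof.

On a flat piece of $f$, the noise creates modes unless the kernel reaches beyond that piece.

**Proposition 2.** *Let $K$ be any kernel, and let $f$ be equal to a positive constant on an interval of length $2r$. Let $0<r'<r$, and let $h_n\to0$ satisfy*

$$\sqrt n\int_{|u|>r'/h_n}K(u)\,du\to0.$$

*Then, for every $k$, we have $h_{crit,k}\ge h_n$ w.h.p.*

See Appendix A.2 for the proof.

*Remark 1.* If $K$ has compact support, every sequence $h_n\to0$ is allowed. So $h_{crit,k}$ does not tend to $0$ in probability for any density with such a flat piece, however smooth $K$ and $f$ are.

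The second obstruction starts from a theorem of Ibragimov (1956): if $K$ is not log-concave, then $K*g$ fails to be unimodal for some unimodal $g$. This spoils only one range of bandwidths, and the infimum in (1) can avoid that range. We therefore repeat $g$ at infinitely many scales and share the scales among finitely many modes, so that every small bandwidth splits at least one of them.

**Proposition 3.** *Let $K$ be a kernel that is not almost everywhere equal to a log-concave function. Then there are an integer $k$, a continuous $f\in\mathcal F_k$ and $h_0>0$ such that $h_{crit,k}\ge h_0$ w.h.p.*

See Appendix A.3 for the proof.

## 3. Properties for log-concave kernels

We call a kernel *regular* if:

- it is even, and convex on some half-line $[u_*,\infty)$;
- for some $r\in(0,\infty]$, it is twice continuously differentiable on $[0,r)$, with one-sided derivatives at $0$, and vanishes on $(r,\infty)$.

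The uniform, triangular, Epanechnikov, biweight, triweight, cosine, Gaussian, logistic, Laplace and Student kernels are all regular.

Let $f\in\mathcal F_k$, and let $[\alpha,\beta]$ be the convex hull of its support. Its distributional derivative $\sigma$ is a finite signed measure. Grouping the successive pieces of equal sign gives

$$\sigma=\mu_0-\mu_1+\dots-\mu_{2j-1},\qquad j\le k,$$

where the $\mu_i$ are nonzero, mutually singular positive measures, and

$$a_i:=\max\operatorname{supp}\mu_{i-1}\ \le\ b_i:=\min\operatorname{supp}\mu_i .$$

By the definition of $\mathcal F_k$, no point belongs to three of these supports. Hence the centres $m_i=(a_i+b_i)/2$, $1\le i\le 2j-1$, are distinct. Those with odd $i$ correspond to modes and belong to $\operatorname{supp}f$. Let $d(x)$ be the distance from $x$ to $\operatorname{supp}\sigma$.

The next result says that smoothing makes every stationary point nondegenerate, by a known amount.

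**Proposition 4.** *Let $K$ be regular, log-concave and positive on $\mathbb R$, and let $f\in\mathcal F_k$. Let $\eta>0$ be such that the intervals $U_i=[m_i-\eta,m_i+\eta]$ are disjoint. For all small enough $h$, every $x\in(\alpha,\beta)$ with*

$$|f_h'(x)|<K\Big(\frac{d(x)+\eta}{h}\Big)$$

*belongs to some $U_i$, and both one-sided limits of $f_h''$ at $x$ satisfy*

$$(-1)^if_h''(x\pm)\ge K\Big(\frac{d(x)+\eta}{h}\Big).$$

See Appendix A.4 for the proof.

For a smooth kernel, this passes to $\hat f_h$ by comparing two derivatives, as in Silverman (1983) and Mammen et al. (1992). For the Laplace kernel that argument is not available, because $\hat f_h'$ jumps at every observation. We show instead that each small bandwidth has a positive chance of giving at most $k$ modes, and that different bandwidths provide separate chances.

**Proposition 5.** *If $K$ is regular, log-concave and positive on $\mathbb R$, and $f\in\mathcal F_k$, then $h_{crit,k}\to0$ in probability.*

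See Appendix A.5 for the proof. We can now state the characterization.

**Theorem 1.** *For a regular kernel $K$, the following statements are equivalent.*

1. *$K$ is log-concave and positive on $\mathbb R$.*
2. *For every $k$ and every $f\in\mathcal F_k$, $h_{crit,k}\to0$ in probability.*
3. *For every $k$ and every $f\in\mathcal F_k$, $\|\hat f_{crit,k}-f\|_1\to0$ in probability.*
4. *For every $k$ and every continuous $f\in\mathcal F_k$, $\|\hat f_{crit,k}-f\|_\infty\to0$ in probability.*

*For an arbitrary kernel, each of 2, 3 and 4, even if required only for continuous $f$, implies that $K$ is almost everywhere equal to a log-concave function with unbounded support.*

See Appendix A.6 for the proof.

Of the kernels listed above, only the Gaussian, logistic and Laplace kernels satisfy these conditions. We turn to the speed of convergence. Let $\ell(f)$ be the largest length of an interval on which $f$ is a positive constant, with $\ell(f)=0$ if there is none.

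**Theorem 2.** *Let $K$ be regular, log-concave and positive on $\mathbb R$. Assume also that $K\in C^2(\mathbb R)$ and that $K''$ has bounded variation. For large $n$, define $u_n>0$ by $K(u_n)=n^{-1/2}$. Then, for every $k$ and every $f\in\mathcal F_k$,*

$$2u_n\,h_{crit,k}\to\ell(f)\quad\text{in probability.}$$

See Appendix A.7 for the proof.

For example, the Gaussian kernel gives $2\sqrt{\log n}\;h_{crit,k}\to\ell(f)$. The logistic kernel $K(u)=1/(2+e^u+e^{-u})$ gives $(\log n)\,h_{crit,k}\to\ell(f)$. These limits are unchanged if one allows any fixed number of additional modes. Heavier tails speed up the convergence, but log-concavity forbids tails heavier than exponential. This leads to our last result.

**Theorem 3.**

1. *For every kernel, regular or not, there are $k$, $f\in\mathcal F_k$ and $c>0$ such that $\|\hat f_{crit,k}-f\|_1\ge c/\log n$ w.h.p.*
2. *For the logistic kernel, $\|\hat f_{crit,k}-f\|_1=O_P(1/\log n)$ for every $k$ and every $f\in\mathcal F_k$.*
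3. *For the Gaussian kernel, the uniform density and every $k$, the quantity $\sqrt{\log n}\,\|\hat f_{crit,k}-f\|_1$ lies between two positive constants w.h.p.*

See Appendix A.8 for the proof.

If nothing is known about $f$ beyond $f\in\mathcal F_k$, these results favour the logistic kernel and rule out the compactly supported ones. They also show a limit of the method itself: no kernel guarantees a polynomial rate on all the classes $\mathcal F_k$. By comparison, the estimator of Birgé (1997) has $L_1$ risk $O(n^{-1/3})$ at every $f\in\mathcal F_1$. We have not determined whether regularity can be dropped from the sufficiency part of Theorem 1.

## Appendix A. Proofs

Let $P$ and $F$ be the law and distribution function of $X_1$, and let $P_n$ and $F_n$ be their empirical versions. Densities in $\mathcal F_k$ are taken right-continuous. The positive constants $c$ and $C$ may change from line to line.

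If $f$ is bounded, then w.h.p., for all intervals $I$,

$$|P_n(I)-P(I)|\le C\Big(\sqrt{\frac{|I|\log n}{n}}+\frac{\log n}{n}\Big).\tag{2}$$

This follows from Bernstein's inequality, applied to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$. For any kernel,

$$\int_I\hat f_h=\int K(u)P_n(I-hu)\,du,\qquad \int_If_h=\int K(u)P(I-hu)\,du.\tag{3}$$

So the right side of (2) also bounds $|\int_I(\hat f_h-f_h)|$, for all $h$ at once.

A *bump* of $g$ is a triple of non-overlapping intervals, listed from left to right, such that the average of $g$ on the middle one exceeds its averages on the other two. Suppose that $g$ has $m$ successive bumps, where neighbouring bumps may share an outer interval. Then $N(g)\ge m$, since each interval contains points where $g$ is at least its average and points where it is at most its average.

### A.1. Proof of Proposition 1

Let $b=n^{-3/5}$ and $g(x)=b^{-1}\int_x^{x+b}\hat f_h$. By (2) and (3), w.h.p. $g\le C$ for all $h$.

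Suppose that $N(\hat f_h)\le k$ for some $h\le n^{-5/8}$. For each $x$, the nonnegative summable sequence $(g(x+lb))_{l\in\mathbb Z}$ has at most $k$ peaks, so its total variation is at most $2kC$. Integrating over $x\in[0,b]$ gives

$$\int|g(x+b)-g(x)|\,dx\le2kCb.$$

At the frequency $t=\pi/b$, the Fourier transform of $g(\cdot+b)-g$ has modulus

$$\frac4\pi\,\Big|\int e^{\mathrm ithu}K(u)\,du\Big|\;\Big|\int e^{\mathrm ity}\,dP_n(y)\Big|.$$

Since $th\le\pi n^{-1/40}$, the first integral has modulus at least $1/2$ for large $n$. Hence $|\int\cos(ty)\,dP_n(y)|\le Cb$, an event that does not involve $h$.

By the Riemann–Lebesgue lemma and Lindeberg's theorem, $\sqrt n\int\cos(ty)\,d(P_n-P)(y)$ converges in law to a normal variable of variance $1/2$. The event above confines it to a deterministic interval of length $O(\sqrt n\,b)=o(1)$. Its probability therefore tends to $0$. ∎

### A.2. Proof of Proposition 2

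Remove a length $r'$ from each end of the flat interval, and divide what remains into $3m$ equal intervals. Let $I$ be one of them, and put $B_n=\sqrt n(P_n-P)$. By (3),

$$\sqrt n\Big(\int_I\hat f_h-P(I)\Big)=\int K(u)B_n(I-hu)\,du+\sqrt n\int K(u)\big(P(I-hu)-P(I)\big)du.$$

For $h\le h_n$, the last integrand vanishes when $|u|\le r'/h_n$, so the last term tends to $0$ uniformly. By Donsker's theorem, $\sqrt n(F_n-F)$ is bounded in probability and asymptotically equicontinuous. Splitting the first integral at $|u|=h_n^{-1/2}$ shows that it equals $B_n(I)+o_P(1)$, uniformly in $h\le h_n$.

The $3m$ probabilities $P(I)$ are equal. The variables $B_n(I)$ converge jointly to independent, identically distributed normal variables plus a common random shift. Group the intervals into $m$ successive triples. The number of triples that are bumps of $\hat f_h$ for all $h\le h_n$ then converges in law to a binomial variable with parameters $m$ and $1/3$. Its probability of exceeding $k$ tends to $1$ as $m\to\infty$. ∎

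### A.3. Proof of Proposition 3

Ibragimov (1956) proved that a nondegenerate law has a unimodal convolution with every unimodal law if and only if it has a log-concave density. Unimodality is preserved by weak limits (Dharmadhikari and Joag-Dev, 1988, Chapter 1). Also, every unimodal law is a weak limit of laws with Lipschitz, compactly supported, unimodal densities. So there is such a density $g$ for which $K*g$ is not unimodal. We may assume that $g$ has its mode at $0$ and its support in $[-R,R]$.

The function $K_s*g(v)$ is continuous in $(s,v)$ and tends to $0$ as $|v|\to\infty$. Hence there are $\gamma>0$, $q\in(0,1)$ and disjoint compact intervals $I_0<\dots<I_4$ of positive length such that

$$\min_{I_1\cup I_3}K_s*g\ \ge\ \max_{I_0\cup I_2\cup I_4}K_s*g+3\gamma\qquad\text{for all }s\in[q,1].\tag{4}$$

Let $J$ be the convex hull of these intervals. For an integer $k$ to be chosen, put $y_i=3R\,(i\bmod k)$ and

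$$\Phi(x)=\sum_{i\ge0}q^{i/4}\,g\Big(\frac{x-y_i}{q^i}\Big),\qquad f=\frac{\Phi}{\int\Phi}.$$

The terms in one residue class modulo $k$ have a common mode, and different classes have disjoint supports. Thus $f\in\mathcal F_k$. Since $\sum_iq^{i/4}\min(1,|t|q^{-i})\le C|t|^{1/4}$, every subseries is Hölder continuous of order $1/4$.

Write a small $h$ as $sq^i$ with $s\in(q,1]$, and consider $K_h*\Phi(y_i+q^iv)$ as a function of $v\in J$.

- The term of index $i$ contributes $q^{i/4}K_s*g(v)$.
- The terms of indices $i+kl$, $l\ge1$, contribute between $0$ and $\|g\|_\infty\,q^{i/4}\sum_{l\ge1}q^{kl/4}$.
- The terms of indices $i-kl\ge0$, $l\ge1$, have total oscillation at most $\operatorname{Lip}(g)\,|J|\,q^{i/4}\sum_{l\ge1}q^{3kl/4}$.
- The other classes form a Hölder function that vanishes on $[y_i-2R,y_i+2R]$. Once $q^iJ\subset[-R,R]$, their contribution has oscillation at most $Cq^{i/4}\int_{|u|\ge R/h}K=o(q^{i/4})$.

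Fix $k$ so large that the second and third bounds add up to at most $\gamma q^{i/4}$. By (4), for all small $h$, the values of $K_h*\Phi$ on $y_i+q^i(I_1\cup I_3)$ exceed those on $y_i+q^i(I_0\cup I_2\cup I_4)$ by at least $\gamma q^{i/4}$.

By (2) and (3), w.h.p. the averages of $\hat f_h-f_h$ on these five intervals are at most $C\sqrt{\log n/(nh)}$ in absolute value, for all small $h\ge n^{-5/8}$. This is at most $Ch^{1/4}n^{-1/32}\sqrt{\log n}$. So $\hat f_h$ has two bumps inside $[y_i-R,y_i+R]$.

Around each of the other $k-1$ modes $y$, the intervals $[y-\frac32R,y-R]$, $[y-R,y+R]$ and $[y+R,y+\frac32R]$ form a bump of $f$. W.h.p. they also form a bump of $\hat f_h$ for all small $h$. Hence there is $h_0>0$ such that w.h.p. $N(\hat f_h)\ge k+1$ for all $h\in[n^{-5/8},h_0]$. Proposition 1 excludes the smaller bandwidths. ∎

### A.4. Proof of Proposition 4

Write $K=K(0)e^{-V}$, with $V$ even and convex. Enlarge $u_*$ so that $V'\ge c>0$ on $[u_*,\infty)$. The convexity of $V$ gives

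$$K(u+t)\le Ce^{-ct}K(u)\qquad(u,t\ge0).\tag{5}$$

Since $K$ is convex on $[u_*,\infty)$, we also have, for $u\ge u_*$ and $t\ge0$,

$$-K'(u)\ge cK(u),\qquad |K'(u+1)|\le K(u),\qquad |K'(u+t)|\le Ce^{-ct}|K'(u)|.\tag{6}$$

The third inequality follows from the first two and (5) if $t\ge1$, and from the monotonicity of $|K'|$ if $t\le1$.

Let $D$ be the countable set made of the atoms of $\sigma$ and the centres $m_i$. For $x\notin D$,

$$hf_h'(x)=\int K\Big(\frac{x-y}h\Big)d\sigma(y),\qquad h^2f_h''(x)=\int K'\Big(\frac{x-y}h\Big)d\sigma(y).\tag{7}$$

The hypothesis on $x$ is an open condition, so it suffices to treat $x\notin D$ and then take one-sided limits.

Suppose that the result fails along a sequence $h\to0$, $x\to x^*$, with $x\notin D$. Put $d=d(x^*)$. Call a sequence $Q$

- *small* if $Q=O\big(K((d+\delta)/h)\big)$ for some $\delta>0$;
- *large* if $Q/K((d+\delta)/h)\to+\infty$ for every $\delta>0$.

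By (5), neither notion is affected by a factor that is a power of $h$. A large sequence plus a small one is large. The threshold $K((d(x)+\eta)/h)$ is small, and hence so is $f_h'(x)$. We shall reach a contradiction by showing that $x^*=m_i$ for some $i$ and that $(-1)^if_h''(x)$ is large along a subsequence.

We use three observations.

(a) For every $\delta>0$, the region $|y-x^*|\ge d+\delta$ makes a small contribution to both integrals in (7). This follows from the monotonicity of $K$ and (6).

(b) If the support of a positive measure $\mu$ meets $[x^*-d,x^*+d]$, then $\int K((x-y)/h)\,d\mu(y)$ is large. Indeed, for each $\delta>0$ it eventually exceeds a constant multiple of $K((d+\delta/2)/h)$.

(c) Let $a=x^*-d\le x$, and suppose that $\sigma$ vanishes on no interval $(a-\delta,a]$. Let $s_a$ be the sign of $\sigma(\{a\})$ if this is nonzero, and otherwise the sign of $\sigma$ just to the left of $a$. Then

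$$s_a\int_{y\le a}K\Big(\frac{x-y}h\Big)d\sigma(y)\ \text{ is large, and if }d>0\text{, so is }\ -s_a\int_{y\le a}K'\Big(\frac{x-y}h\Big)d\sigma(y).$$

If there is no atom at $a$, this follows from (a), (b) and $-K'\ge cK$. If there is one, then (5), (6) and dominated convergence show that each integral is asymptotic to the contribution of the atom. The mirror statement holds at $b=x^*+d$, with a sign $s_b$ and without the minus sign in front of the second integral.

*Case $d>0$.* At least one of $a$ and $b$ lies in $\operatorname{supp}\sigma$. Since $f_h'(x)$ is small, (a) and (c) force both to do so, with $s_a=-s_b$. Thus $[a,b]=[a_i,b_i]$ for some $i$, so that $x^*=m_i$ and $s_b=(-1)^i$. By (c), $(-1)^if_h''(x)$ is large.

*Case $d=0$.* If $x^*$ belonged to the support of only one $\mu_i$, then $|f_h'(x)|$ would be large by (a) and (b). So $x^*=a_i=b_i=m_i$ for some $i$, and $(-1)^i\sigma=\mu_i-\mu_{i-1}$ in a neighbourhood of $x^*$. Since $x\notin D$, we may assume, after a reflection and along a subsequence, that $x>x^*$.

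If $\sigma$ vanished on some $(x^*,x^*+\delta)$, then $|f_h'(x)|$ would be large by (a) and (c). Hence $\mu_i$ gives positive mass to every such interval.

We now use the classical device behind total positivity of order two (Karlin, 1968). With $v=V'((x-x^*)/h)\ge0$,

$$h^2f_h''(x)+vhf_h'(x)=\int\Big[v-V'\Big(\frac{x-y}h\Big)\Big]K\Big(\frac{x-y}h\Big)d\sigma(y).\tag{8}$$

Multiplication by $v$ preserves smallness, because $vK(\delta/h)\le|K'(\delta/h)|$ eventually, for each $\delta>0$. So $vhf_h'(x)$ is small. The part of the integral outside the neighbourhood of $x^*$ is small as well.

The bracket in (8) is nonpositive for $y\le x^*$ and nonnegative for $y\ge x^*$. All contributions from the neighbourhood therefore have the sign $(-1)^i$. Given a small $\delta>0$, choose $\delta'>0$ such that $\mu_i((x^*+\delta',x^*+\delta))>0$. On this interval the bracket is eventually at least $c$, and the kernel is at least $K(\delta/h)$. As $\delta$ is arbitrary, $(-1)^i$ times the integral is large. Hence $(-1)^if_h''(x)$ is large. ∎

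### A.5. Proof of Proposition 5

Fix $\eta$ as in Proposition 4. The kernel is nonincreasing on $[0,\infty)$, and $K'<0$ on $[u_*,\infty)$. So, for all small $h$,

$$f_h'\text{ and, w.h.p., }\hat f_h'\text{ are positive on }(-\infty,\alpha]\text{ and negative on }[\beta,\infty).\tag{9}$$

Suppose first that $K'(0+)=0$, so that $K\in C^2(\mathbb R)$, and fix a small $h$. By the uniform law of large numbers, $\hat f_h'\to f_h'$ and $\hat f_h''\to f_h''$ uniformly on $[\alpha,\beta]$. By Proposition 4, w.h.p. every zero of $\hat f_h'$ lies in some $U_i$ and satisfies $(-1)^i\hat f_h''>0$. Two consecutive zeros cannot be crossed in the same direction, so each $U_i$ contains at most one. Thus $N(\hat f_h)\le k$ w.h.p., which proves the result in this case.

From now on, $\kappa=-2K'(0+)>0$. Taking $K'$ right-continuous, the function $\psi=K'/\kappa+\mathbf 1_{[0,\infty)}$ is continuously differentiable on $\mathbb R$. Its derivative is integrable, with integral $1$. We have

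$$G_{n,h}(x):=\frac{h^2}\kappa\hat f_h'(x+)=H_{n,h}(x)-F_n(x),\qquad H_{n,h}(x)=\frac1n\sum_{i=1}^n\psi\Big(\frac{x-X_i}h\Big).$$

Let $G_h=H_h-F$ be the expectation of $G_{n,h}$.

**Step 1: the zeros of $G_h$.** By Proposition 4 and (9), for small $h$ the function $G_h$ has at most one zero in each $U_i$ and no other zero. Call a zero $z\in U_i$ a *peak* if $i$ is odd and a *trough* if $i$ is even. Put $s=H_h'(z)$. For all small $h$ we claim that

$$0<s<\min f(z\pm)\ \text{ at a peak},\qquad s>\max f(z\pm)\ \text{ at a trough},\tag{10}$$

$$f(z+)>0\quad\text{or}\quad f(z+)=f(z-)=0.\tag{11}$$

Since $G_h'(z\pm)=s-f(z\pm)$, only $s>0$ and (11) need a proof. At a jump point $y$ of $f$, dominated convergence gives $hf_h'(y+uh)\to\sigma(\{y\})K(u)\ne0$, locally uniformly in $u$. There are finitely many points with $f(y+)=0<f(y-)$, so (11) follows.

Next, $z\to m_i$ as $h\to0$ by Proposition 4, and the same limit shows that $|z-m_i|/h\to\infty$ if $f$ jumps at $m_i$. In all cases, $f(z-hu)-f(z)\to0$ for each $u$. Therefore

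$$s-f_h(z)=\int(\psi'-K)(u)\,f(z-hu)\,du\to0.$$

At a peak, $f_h(z)=\max_{U_i}f_h$ stays bounded away from $0$, because $m_i\in\operatorname{supp}f$. This proves $s>0$.

The set $\{f>0\}$ is a finite union of intervals; let $2\rho>0$ be the least of their lengths. Fix an arbitrarily small $h_0$ such that (9)–(11) hold for $h\le h_0$ and $\rho|K'(0+)|>h_0K(0)$. We shall prove that $h_{crit,k}\le h_0$ w.h.p.

**Step 2: localization.** Let $\mathcal H$ be a fixed finite subset of $(0,h_0]$, and put $w=n^{-2/5}$. Around each zero $z$ of each $G_h$, $h\in\mathcal H$, place the window $W_z=[z-w,z+w]$. For large $n$, two windows are equal or disjoint.

Since $K'$ has bounded variation, $\|G_{n,h}-G_h\|_\infty=O_P(n^{-1/2})$. On $[\alpha,\beta]$, $|G_h|$ is at least a constant times the distance to its zeros. So w.h.p. $G_{n,h}$ has the sign of $G_h$ outside the windows around these zeros. By the uniform law of large numbers and (2),

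$$\sup_{W_z}|H_{n,h}'-s|=o_P(1),\qquad \sup_{|I|\ge n^{-3/4}}\frac{|P_n(I)-P(I)|}{|I|}=o_P(1).\tag{12}$$

Let $\mathcal G$ be the $\sigma$-field that records the observations outside all windows and, for each other observation, the window containing it. Put $\bar H_h=E[H_{n,h}\mid\mathcal G]$. Given $\mathcal G$, the function $n(H_{n,h}-\bar H_h)$ is a sum of independent centred terms, whose expected number is $O(nw)$. On $W_z$ each term is $O(w)$ and has derivative $O(1)$. Bounding the value at $z$ and the integral of the absolute derivative by their second moments, we get

$$E\sup_{W_z}n|H_{n,h}-\bar H_h|\le Cw\sqrt{nw}=Cn^{-1/10}.$$

Put $\varepsilon=n^{-1/20}$ and $Y=n(\bar H_h-F_n)$. Then w.h.p. $|nG_{n,h}-Y|\le\varepsilon/2$ on $W_z$. Unlike $G_{n,h}$, the process $Y$ is adapted to the filtration $\mathcal G_x$ generated by $\mathcal G$ and $(F_n(y))_{y\le x}$.

Let $\tau$ be the first point of $W_z$ where $Y\le2$ for a peak, or where $Y\ge-\varepsilon$ for a trough. Set $\tau=z+w$ if there is none. This is a stopping time, and it is interior to $W_z$ w.h.p. The jumps of $Y$ equal $-1$, so then $Y(\tau)\in[1,2]$ at a peak and $Y(\tau)=-\varepsilon$ at a trough. Consequently, w.h.p. $G_{n,h}$ keeps a constant sign on $[z-w,\tau]$. Moreover $G_{n,h}(\tau)=O_P(1/n)$, and hence $\tau-z=O_P(n^{-1/2})$.

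**Step 3: one trial.** Put $\nu(t)=nP_n((\tau,\tau+t/n])$ and $T=n^{1/4}$. By (12), uniformly up to the end of the window,

$$nG_{n,h}(\tau+t/n)=Y(\tau)+o_P(1)+(s+o_P(1))\,t-\nu(t).\tag{13}$$

We shall define an event $A$, determined at time $\tau+T/n$, on which w.h.p. $G_{n,h}$ changes sign exactly once in $W_z$.

By the strong Markov property of $F_n$, given $\mathcal G_\tau$, the observations in $(\tau,z+w]$ form an independent sample with density proportional to $f$. The conditional mean measure of $\nu$ has density

$$\lambda(t)=R_nf(\tau+t/n),\qquad R_n=\frac{P_n((\tau,z+w])}{P((\tau,z+w])},$$

with $0/0=0$. We recall the inequality of Daniels (1945): for a sample from a continuous law, the supremum of $P_n(I)/P(I)$ over the intervals with a given left endpoint, or with a given right endpoint, exceeds $y$ with probability at most $1/y$. It gives $R_n=O_P(1)$. If $f(z+)>0$, then $R_n\to1$ in probability by (12). In view of (11), in all cases

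$$\min f(z\pm)-o_P(1)\le\lambda\le\max f(z\pm)+o_P(1)\quad\text{on }[0,T].$$

*At a trough*, fix $s'$ with $\max f(z\pm)<s'<s$, and let

$$A=\{\nu(t)\le s't\text{ for all }t\le T\}.$$

By (12), w.h.p. this inequality also holds from $T$ to the end of the window. On $A$, there is no jump for $t<1/s'$, so $G_{n,h}$ is increasing there. By (13), it is positive for $t\ge1/(2s')$. So it changes sign once. Daniels' inequality, applied conditionally, gives

$$\Pr(A\mid\mathcal G_\tau)\ge1-\max f(z\pm)/s'-o_P(1).\tag{14}$$

*At a peak*, fix $s<s'<\lambda_1<\min f(z\pm)$ and $\lambda_2>\max f(z\pm)$. Put $\theta_0=(5/2-Y(\tau))/s$ and $\theta_1=\theta_0+1/(4s)\le2/s$, and let

$$A=\{\nu(\theta_0)=0\text{ and }\nu(t)\ge3+s't\text{ for all }t\in[\theta_1,T]\}.$$

Again, w.h.p. the last inequality also holds from $T$ to the end of the window. On $A$, the expression (13) is positive on $[0,\theta_0]$ and negative from $\theta_1$ on. On $[\theta_0,\theta_1]$ it equals a number in $(2,3)$ minus $\nu(t)$. So it changes sign once, at the third jump of $\nu$.

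A binomial law with success probability $q$ is within total variation distance $q$ of the Poisson law with the same mean. Here $q=O_P(T/(nw))=o_P(1)$. We may therefore replace $\nu$ on $[0,T]$ by a Poisson process whose intensity lies in $[\lambda_1,\lambda_2]$.

Let $\Pi$ be a Poisson process of rate $\lambda_1$. Since $\lambda_1>s'$, there is an integer $L$ such that, with probability at least $1/2$,

$$L+\Pi(t)\ge3+s'(t+2/s)\quad\text{for all }t\ge0.$$

The event $A$ occurs if $\nu$ has no point in $[0,\theta_0]$, has at least $L$ points in $(\theta_0,\theta_1]$, and has increments after $\theta_1$ that satisfy this inequality. Hence

$$\Pr(A\mid\mathcal G_\tau)\ge\tfrac12e^{-2\lambda_2/s}\Pr\big(\Pi(1/(4s))\ge L\big)-o_P(1).$$

We call $A$ the *trial* attached to $(h,z)$. We have found a number $p(h)>0$, not depending on $\mathcal H$ or $n$, such that w.h.p. $\Pr(A\mid\mathcal G_\tau)\ge p(h)$ for each trial attached to $h$. Outside an event of vanishing probability, the success of all these trials implies $N(\hat f_h)\le k$.

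**Step 4: different trials do not overlap.** By (14), the trials with $f(z\pm)=0$ succeed w.h.p., and we set them aside. We claim that the intervals $[\tau,\tau+T/n]$ of the remaining trials are disjoint w.h.p. This is clear unless two bandwidths $h<h'$ share a zero $z$. Let $\tau$ and $\tau'$ be their stopping times.

By (2), (12) and $\tau-z=O_P(n^{-1/2})$,

$$G_h(\tau)=-G_{n,h}(z)+o_P(n^{-1/2}),$$

and likewise for $h'$. The vector $\sqrt n\,(G_{n,h}(z),G_{n,h'}(z))$ has a centred normal limit.

Suppose that this limit is degenerate. Since $f>0$ on $(z,z+\rho)$ or on $(z-\rho,z)$, there is then a nontrivial relation $aK'(t/h)+bK'(t/h')=0$ for $0<t<\rho$. Letting $t\to0$ gives $a=-b$, so $K'(u)=K'(uh/h')$ on $(0,\rho/h)$. By iteration, $K'=K'(0+)$ on this interval. This makes $K(\rho/h)$ negative, by the choice of $h_0$, which is impossible.

The limit therefore has a density. The one-sided slopes of $G_h$ at $z$ are nonzero and have the same sign, and the same is true of $G_{h'}$. So $\sqrt n\,(\tau-z,\tau'-z)$ also has a limit law with a density. Since $T/n=o(n^{-1/2})$, the claim follows.

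**Step 5: conclusion.** The interval $(0,h_0]$ is uncountable, so there is $p>0$ such that $p(h)\ge p$ for infinitely many $h$. Let $\mathcal H$ consist of $M$ of them. Each has at most $2k$ trials.

Examine the trials in increasing order of $\tau$, breaking ties in a fixed way. Declare a trial successful at once if an earlier one is still running, or if its conditional probability of success is less than $p$. By Steps 3 and 4, w.h.p. this changes nothing. Each trial now succeeds with probability at least $p$, given its identity and the identities and outcomes of the earlier trials.

Let $\pi_r$ be the probability that some $h\in\mathcal H$ succeeds in all its trials, when the first $r$ trials keep their outcomes and the others are decided by independent coins with success probability $p$. This event is increasing in each outcome, so $\pi_{r+1}\ge\pi_r$. Also $\pi_0\ge1-(1-p^{2k})^M$. Therefore

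$$\liminf_{n\to\infty}\Pr(h_{crit,k}\le h_0)\ge1-(1-p^{2k})^M,$$

and we let $M\to\infty$. ∎

### A.6. Proof of Theorem 1

Assume 1. Statement 2 is Proposition 5. The level sets of $K$ are intervals, and

$$\hat f_h(x)-f_h(x)=\frac1h\int_0^{K(0)}(P_n-P)\big(x-h\{K>y\}\big)\,dy.$$

By (2) and the Cauchy–Schwarz inequality, w.h.p. $\|\hat f_h-f_h\|_\infty\le C\sqrt{\log n/(nh)}\le n^{-1/6}$ for all $h\ge n^{-5/8}$. By Proposition 1, this applies to $h_{crit,k}$. Statement 4 follows, since $f_h\to f$ uniformly when $f$ is continuous.

Next, $f$ has bounded variation and $K$ has a first moment, so $\|f_h-f\|_1\le Ch$. Since $\|\hat f_h-f\|_1=2\int_\alpha^\beta(f-\hat f_h)_+$, we obtain, w.h.p.,

$$\|\hat f_{crit,k}-f\|_1\le C\,(h_{crit,k}+n^{-1/6}).\tag{15}$$

This gives statement 3.

Now let $K$ be arbitrary. By (3), for all $h$,

$$\int_\alpha^\beta(f-\hat f_h)\ge\Delta(h)-2\|F_n-F\|_\infty,\qquad \Delta(h)=\int K(u)\Pr\big(X_1+hu\notin[\alpha,\beta]\big)\,du.\tag{16}$$

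The function $\Delta$ is positive and nondecreasing on $(0,\infty)$. So consistency at $f$, in either norm, implies that $h_{crit,k}\to0$ in probability.

Suppose that this convergence holds for all $k$ and all continuous $f\in\mathcal F_k$. By Proposition 3, $K$ is almost everywhere equal to a log-concave function. By Remark 1, applied to a trapezoidal density, its support is unbounded. If $K$ is also regular, it is then continuous and even, and statement 1 follows. ∎

### A.7. Proof of Theorem 2

Write $\ell=\ell(f)$, and note that $u_n\to\infty$.

*Lower bound.* We may assume that $\ell>0$. Let $0<r<r'<\ell/2$ and $h_n=r/u_n$. By (5),

$$\sqrt n\int_{|u|>r'/h_n}K(u)\,du\le Ce^{-c(r'/r-1)u_n}\to0.$$

Proposition 2 gives $u_nh_{crit,k}\ge r$ w.h.p.

*Upper bound.* Let $r>\ell/2$ and $h=r/u_n$, so that $K(r/h)=n^{-1/2}$. Choose $\eta$ as in Proposition 4, with $\ell/2+2\eta<r$. Both $K'$ and $K''$ have bounded variation. Integration by parts and (5) give

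$$\|\hat f_h'-f_h'\|_\infty+\|\hat f_h''-f_h''\|_\infty\le Ch^{-3}\|F_n-F\|_\infty=o_P\Big(K\Big(\frac{\ell/2+2\eta}h\Big)\Big).\tag{17}$$

A point of $\operatorname{supp}f\setminus\operatorname{supp}\sigma$ lies in an interval on which $f$ is a positive constant and whose endpoints belong to $\operatorname{supp}\sigma$. Hence $d\le\ell/2$ on $\operatorname{supp}f$. It follows that $d\le\ell/2+\eta$ on the set $E$ of points within distance $\eta$ of $\operatorname{supp}f$.

By (9), (17) and Proposition 4, w.h.p. every zero of $\hat f_h'$ in $E$ lies in some $U_i$ and satisfies $(-1)^i\hat f_h''>0$. For odd $i$ we have $U_i\subset E$, so $U_i$ contains at most one zero. Thus $\hat f_h$ has at most $k$ local maxima in $E$.

Suppose that $N(\hat f_h)>k$. Take the leftmost maximizer of $\hat f_h$ on each of $k+1$ intervals $[x_i,z_i]$ from the definition of $N$. These are distinct local maxima, and $\hat f_h$ is not convex in a neighbourhood of any of them. But $\hat f_h$ is convex near every point outside $E$ as soon as $u_*h<\eta$. So all $k+1$ maxima lie in $E$, a contradiction. Hence $u_nh_{crit,k}\le r$ w.h.p. ∎

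### A.8. Proof of Theorem 3

If $K$ is not almost everywhere equal to a log-concave function, part 1 follows from Proposition 3 and (16). Otherwise $\int_{|u|>t}K\le Ce^{-ct}$ for all $t>0$. Take $f$ uniform on $[0,1]$. Proposition 2 applies with $h_n=c'/\log n$ for a small enough $c'>0$. For this density and $h\le1$,

$$\Delta(h)=\int K(u)\min(h|u|,1)\,du\ge ch.\tag{18}$$

Part 1 now follows from (16), (18) and the monotonicity of $\Delta$.

The logistic and Gaussian kernels satisfy the assumptions of Theorem 2, with $u_n\sim\frac12\log n$ and $u_n\sim\sqrt{\log n}$ respectively. Part 2 and the upper bound in part 3 follow from Theorem 2 and (15). The lower bound in part 3 follows from Theorem 2, (16) and (18). ∎
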